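# On the Unavoidable Cost of Inharmonicity in Pitch Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inharmonic signal has no fundamental frequency, so existing bounds for estimating one begin by choosing a definition. We ask how much accuracy is lost under the best possible choice. Among all estimators that are consistent for perfectly harmonic signals, we characterize the smallest asymptotic worst-case ratio of the variance to the harmonic Cramér-Rao lower bound. It equals $1+h^2$, where $h$ is the largest rate at which a cycle of signals can rise in pitch while returning to its starting point. For slight inharmonicity, exactly five sixths of the excess variance in the misspecified Cramér-Rao bound is unavoidable. For strong inharmonicity, or many partials, we find the sharp asymptotic loss. Explicit estimators then improve on the optimal transport pitch by a factor $\pi^2/4$ under a relative tolerance, and by a factor of order $\ln^2K$ for $K$ partials under an absolute tolerance.

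## 1. Introduction

Harmonic models underlie much of speech and music processing [1], although the partials of real sources, such as stiff strings [2], lie only near the multiples of a common frequency. Elvander, Ding, and Jakobsson [3] quantified the effect of this inharmonicity. They defined the pitch as the pseudo-true parameter of the harmonic model and computed its misspecified Cramér-Rao lower bound (MCRLB). Elvander and Jakobsson [4] added a stochastic definition and one based on optimal mass transport (OMT), each with its own performance analysis, and OMT estimators remain in active use [5], [6]. More generally, Khatib et al. [7] have identified the estimators to which the MCRLB applies, and show by example that others can beat it.

All of these bounds fix the estimand first. They therefore leave open whether the loss relative to the harmonic Cramér-Rao lower bound (CRLB) is caused by the signal or by the definition. Could some other notion of pitch be estimated as accurately as if the signal were harmonic? If not, what is the smallest possible loss? We show that the first answer is no, and answer the second question with an attainable bound that does not refer to any estimand. The obstruction resembles the endlessly rising tones of Shepard [8]. By retuning partials while they are weak, one can pass between two harmonic signals along a route that is statistically shorter than direct transposition.

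Several ingredients are borrowed. The obstruction is of the kind that prevents orthogonal parametrizations for a vector parameter [9]. The duality between cycles and Lipschitz potentials is the one behind Mañé's critical value [10]. Bounding a worst-case variance through the change of a mean is developed in [11]. To our knowledge, the minimax problem below, its solution, and the resulting constants and estimators are new.

## 2. Signal model and efficiency loss

For $K\ge2$, consider the measurements

$$y_t=x_t+e_t=\sum_{k=1}^K r_ke^{i\phi_k+ik\nu_kt}+e_t,\qquad t=-\tfrac{N-1}{2},\dots,\tfrac{N-1}{2},\tag{1}$$

where $e_t$ is circularly symmetric white Gaussian noise with fixed variance $\sigma^2>0$. The frequencies satisfy

$$k\nu_k=k\omega+\Delta_k,\qquad|\Delta_k|\le\delta_k,\qquad\omega\in I.\tag{2}$$

Here, $I$ is a compact interval of positive length. We assume that there are disjoint closed intervals $B_1,\dots,B_K\subset(0,2\pi)$ with $kI$ in the interior of $B_k$. This excludes octave ambiguities; our lower bounds hold a fortiori for wider intervals. The phases are arbitrary, and the amplitudes are normalized to lie in $\mathcal A=\{r\in[0,\infty)^K:|r|=1\}$.

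Inharmonicity starts to affect the variance when $N\Delta_k$ is of order one. We therefore set

$$n=\frac{N}{\sqrt{12}},\qquad u_k=n\nu_k,\qquad D_k=\frac{n\delta_k}{k},$$

and keep the scaled tolerances $D_k>0$ fixed as $N\to\infty$. The vector $u$ lies in the convex set

$$P_D=\{u\in\mathbb R^K:\text{ there is a }c\text{ with }|u_k-c|\le D_k\text{ for all }k\}.$$

Further, let

$$\rho^2=\sum_kk^2r_k^2,\qquad w_k=\frac{k^2r_k^2}{\rho^2},\qquad\sigma_N^2=\frac{\sigma^2}{2N}.$$

The asymptotic CRLB for the pitch of a harmonic signal [12] is then

$$\mathrm{CRLB}=\frac{6\sigma^2}{N^3\rho^2}=\frac{\sigma_N^2}{n^2\rho^2}.$$

**Definition 1 (Efficiency loss).** Let $R\subseteq\mathcal A$ be nonempty and relatively open. The loss of a sequence of estimators $\hat\omega$ is

$$\limsup_{N\to\infty}\ \sup\ \frac{\operatorname{Var}(\hat\omega)}{\mathrm{CRLB}},$$

where the supremum runs over all signals (1)–(2) with $r\in R$. The minimax loss $\Lambda_R(D)$ is the infimum of the loss over all estimators that are consistent at every harmonic signal with $r\in R$ and $\omega\in I$. We write $\Lambda=\Lambda_{\mathcal A}$.

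Nothing is assumed about what $\hat\omega$ estimates when the signal is inharmonic. As a mean squared error is at least a variance, a lower bound on $\Lambda_R$ applies to every definition of pitch at once.

## 3. Pitch rules and performance bounds

**Definition 2 (Pitch rule).** A pitch rule is a continuous function $U$ on $\mathcal A\times P_D$ satisfying

$$U(r,u+c\mathbf 1)=U(r,u)+c,\qquad U(r,-u)=-U(r,u).$$

It is extended to unnormalized amplitudes by $U(r,u)=U(r/|r|,u)$.

A rule assigns the pitch $U/n$, which equals $\omega$ for a harmonic signal. For a $C^1$ rule and positive amplitudes, the asymptotic Cramér-Rao bound for $U/n$ in the model (1) is $G_U\cdot\mathrm{CRLB}$, where

$$G_U=\rho^2\sum_k\Big(\frac{\partial U}{\partial r_k}\Big)^2+\sum_k\frac1{w_k}\Big(\frac{\partial U}{\partial u_k}\Big)^2.$$

In our setting, the OMT pitch of [4], like the weighted least squares fit of [13], is the rule $\bar u=\sum_kw_ku_k$. Since $\partial\bar u/\partial r_k=2k^2r_k(u_k-\bar u)/\rho^2$,

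$$G_{\bar u}=1+Q,\qquad Q(r,u)=4\sum_kk^2w_k(u_k-\bar u)^2,\tag{3}$$

in agreement with [4, Prop. 6].

A rule is turned into an estimator as follows. Let $\hat\xi_k$ maximize the modulus of $Y(\xi)=N^{-1}\sum_ty_te^{-i\xi t}$ over $B_k$. For a small $\eta>0$, set

$$\hat r_k=\big(|Y(\hat\xi_k)|-\eta\big)_+,\qquad\hat u_k=\frac{n\hat\xi_k}{k},\qquad\hat\omega=\frac{1+\eta}{n}\,U\Big(\hat r,\frac{\hat u}{1+\eta}\Big).\tag{4}$$

Entries $\hat u_k$ with $\hat r_k=0$ are first replaced by any values that place $\hat u$ in $P_{(1+\eta)D}$. If this is impossible, or if $\hat r=0$, a fixed point of $I$ is returned.

To compare all estimators, consider paths $(r,u)$ in $\mathcal A\times P_D$, always assumed Lipschitz. Along a path, put

$$\theta=\sum_kw_k\,du_k,\qquad d\ell^2=\frac{|dr|^2}{\rho^2}+\sum_kw_k(du_k-\theta)^2.$$

The form $\theta$ is the efficiently weighted change of pitch, and $d\ell$ measures the remaining change of the signal. For a closed path, or loop, define

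$$\Phi=\oint\sum_ku_k\,dw_k=-\oint\theta,\qquad\ell=\oint d\ell.$$

Thus, $|\Phi|$ is the net pitch change accumulated by a signal that ends where it began. If $\ell=0$, then $r$ is constant and $\Phi=0$. Let $h(D)$ be the supremum of $|\Phi|/\ell$ over loops with $\ell>0$.

**Theorem 1 (Minimax loss).** *Every loop in $R\times P_D$ with $\Phi\neq0$ gives $\Lambda_R(D)\ge1+\Phi^2/\ell^2$. Moreover,*

$$\Lambda(D)=1+h(D)^2,$$

*and there is a rule for which the loss of (4) tends to $\Lambda(D)$ as $\eta\to0$.*

*Proof.* See appendix. ∎

In particular, the minimax loss does not depend on the noise level. We first evaluate it for slight inharmonicity.

**Theorem 2 (Slight inharmonicity).** *For every $R$ and $D$, as $\varepsilon\to0$,*

$$\Lambda_R(\varepsilon D)=1+\varepsilon^2\sup_{R\times P_D}Q+o(\varepsilon^2).$$

*Proof.* The upper bound follows from (3), the continuity of $Q$, and Lemma 2 in the appendix.

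For the lower bound, take $(r,u)\in R\times P_D$ with positive amplitudes, and let $0<b<\sqrt{Q(r,u)}$. The gradient of $\bar u$ in $r$ is tangent to $\mathcal A$ and has norm $\sqrt Q/\rho$. Hence, there is a short arc in $R$, from $r$ to some $r'$, such that

$$\sum_ku_k\big(w_k(r')-w_k(r)\big)\ge ba,\qquad a=\int\frac{|dr|}{\rho}.$$

Follow this arc with frequencies $\varepsilon u$, move linearly to $-\varepsilon u$, return along the arc, and move back to $\varepsilon u$. This loop has $\Phi\ge2\varepsilon ba$ and $\ell\le2a+O(\varepsilon)$. Theorem 1 gives $\Lambda_R(\varepsilon D)\ge1+\varepsilon^2b^2(1-O(\varepsilon))$, and $b^2$ may be taken arbitrarily close to $\sup Q$. ∎

As $\Lambda_R$ is monotone in $D$, it always exceeds one. The loss thus persists even when the amplitudes are almost known. Next, we compare it with the bound in [3] and with the harmonic maximum likelihood estimator (MLE), both with the pitch restricted to $I$.

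**Proposition 1 (Pseudo-true pitch).** *(a) Fix $u$, positive amplitudes $r$, and $\omega$ in the interior of $I$. Consider the signal with scaled frequencies $n\omega\mathbf 1+\varepsilon u$. As $\varepsilon\to0$,*

$$\lim_{N\to\infty}\frac{\mathrm{MCRLB}}{\mathrm{CRLB}}=1+\frac65\,\varepsilon^2Q(r,u)+O(\varepsilon^4).$$

*(b) If $k(D_j+D_k)>\pi/\sqrt3$ for some $j\ne k$, the harmonic MLE has infinite loss on $\mathcal A$.*

*Proof.* See appendix. ∎

**Remark 1.** Theorem 2 holds on arbitrarily small amplitude sets. On any such set, five sixths of the leading worst-case excess in the MCRLB is incurred by every estimator. The OMT rule removes the remaining sixth, and no definition of pitch can remove more.

For larger tolerances, the OMT rule is no longer optimal. Let $\operatorname{agm}$ denote the arithmetic-geometric mean.

**Proposition 2 (Crossfade bound).** *For all $D$ and $j\ne k$,*

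$$\Lambda(D)\ge1+\Big(\frac2\pi(D_j+D_k)\operatorname{agm}(j,k)\Big)^2.$$

*Proof.* Let $(r_j,r_k)=(\cos\tau,\sin\tau)$, with the other partials silent. Increase $\tau$ from $0$ to $\pi/2$ with $(u_j,u_k)=(-D_j,D_k)$, reverse the sign of $u$, return, and reverse the sign again. The reversals take place while a single partial sounds, so they add nothing to $\ell$. Thus $\Phi=2(D_j+D_k)$, and Gauss's formula gives

$$\ell=2\int_0^{\pi/2}\frac{d\tau}{\sqrt{j^2\cos^2\tau+k^2\sin^2\tau}}=\frac{\pi}{\operatorname{agm}(j,k)}.$$

Theorem 1 completes the proof. ∎

This bound is asymptotically sharp for two natural kinds of tolerance. In the first, each partial may be mistuned by the same fraction of its frequency. All limits below are taken after $N\to\infty$.

**Theorem 3 (Relative tolerance).** *Let $D_k=d$ for all $k$, and let $M=\operatorname{agm}(K-1,K)$. For every $\alpha\in(0,\pi/2)$,*

$$1+\Big(\frac{4Md}{\pi}\Big)^2\le\Lambda\le1+\Big(\frac{2Kd}{\alpha}\Big)^2+\frac{\tan^2\alpha}{4}.\tag{5}$$

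*The upper bound holds for $G_U$ when $U\in[\min_ku_k,\max_ku_k]$ is defined by*

$$\sum_kkr_k^2\tan\frac{\alpha k(u_k-U)}{2Kd}=0.\tag{6}$$

*Furthermore, $\Lambda\sim(4Md/\pi)^2$ whenever $Kd\to\infty$, with $K$ bounded or not.*

*Proof.* See appendix. ∎

In the second, each partial may be displaced by the same amount $\delta$, so that $D_k=d/k$ with $d=n\delta$.

**Theorem 4 (Absolute tolerance).** *Let $D_k=d/k$, with $d>0$ fixed. As $K\to\infty$,*

$$\Lambda\sim\Big(\frac{Kd}{\ln K}\Big)^2.$$

*The leading constant is approached, as $\lambda\to0$, by the rule*

$$U=\frac1{2-2\lambda}\int_\lambda^{2-\lambda}U_p\,dp,\qquad U_p=\frac{\sum_kk^pr_k^2u_k}{\sum_kk^pr_k^2}.\tag{7}$$

*Proof.* See appendix. ∎

**Remark 2.** Under the relative tolerance, taking $w_{K-1}=w_K=1/2$ and $u_K=-u_{K-1}=d$ gives $Q\ge4M^2d^2$. The OMT rule is therefore asymptotically suboptimal by a factor of at least $\pi^2/4$. Under the absolute tolerance, taking $w_1=2/3$, $w_K=1/3$, and $u_1-u_K=d$ gives $Q\ge16K^2d^2/27$. The factor is then at least $(16/27+o(1))\ln^2K$. The rule (7) gains by spreading the handover between low and high partials over a wide range of amplitude ratios.

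## 4. Numerical results

We evaluate the bounds for the example in [3], where $K=10$, $\omega=\pi/40$, and $\nu_k=\omega\sqrt{1+10^{-4}k^2}$. The smallest relative tolerance containing this signal has $d\approx5.60\cdot10^{-5}N$, and $M\approx9.493$. The function $Q$ is convex in $u$, and is largest when the two highest partials carry all the power and sit at opposite limits. This gives

$$\sup Q=16d^2\max_{0\le p\le1}p(1-p)(100-19p)\approx363\,d^2.$$

The table lists worst-case losses over the whole tolerance class. The entries are values of the asymptotic formulas, in which $N$ enters only through $d$; they are not simulations.

| $N$ | 200 | 2000 | 5000 | 20000 |
|---|---|---|---|---|
| Lower bound in (5), any estimator | 1.02 | 2.83 | 12.4 | 184 |
| Better of the upper bounds from (3) and (5) | 1.05 | 5.55 | 22.8 | 256 |
| OMT rule | 1.05 | 5.55 | 29.4 | 456 |

At the frame length $N=200$ used in [3], inharmonicity costs a few percent in variance. In the other three columns, every definition of pitch suffers a substantial loss, and Proposition 1(b) applies to the harmonic MLE.

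We have no closed form for $h$ at intermediate tolerances. For relative tolerances, however, (5) and the bound $Q\le4K^2d^2$ determine $\Lambda-1$ within a factor $(\pi K/2M)^2$ for every $d$.

## Appendix

The length of a path is $\operatorname{len}=\int ds$, where

$$ds^2=d\ell^2+\theta^2=\frac1{\rho^2}\sum_k\big(dr_k^2+k^2r_k^2\,du_k^2\big).$$

This formula also applies to unnormalized amplitudes, and normalizing them does not increase the length. A function is called $v$-Lipschitz if it changes by at most $v\operatorname{len}$ along every path. By the Cauchy-Schwarz inequality and continuity, a $C^1$ rule with $G_U\le v^2$ is $v$-Lipschitz. The two lemmas used below are proved at the end.

### Proof of Theorem 1

Replacing $u$ by $u+c\mathbf 1$, where $c$ may vary along the path, changes neither $\sum_ku_k\,dw_k$ nor $d\ell$. Call a path from $(r,u)$ to $(r,u+H\mathbf 1)$ a *climb* of height $H$. By such a replacement, every climb corresponds to a loop. Integrating $d\bar u=\theta+\sum_ku_k\,dw_k$ along the climb gives

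$$H=\Phi+\int\theta.\tag{8}$$

*Lower bound.* Orient the given loop so that $\Phi>0$, and choose $c$ so that $\theta=(\ell/\Phi)\,d\ell$. The resulting climb satisfies

$$H=\frac{\Phi^2+\ell^2}{\Phi},\qquad\operatorname{len}=\frac\ell\Phi\sqrt{\Phi^2+\ell^2},\qquad\frac{H}{\operatorname{len}}=\sqrt{1+\frac{\Phi^2}{\ell^2}}.\tag{9}$$

Fix $\omega'<\omega''$ in the interior of $I$. Consider the harmonic signals with these pitches, zero phases, and the initial amplitudes of the loop. They are joined by $\lfloor n(\omega''-\omega')/H\rfloor$ consecutive translates of the climb, together with two pieces of bounded length. For large $N$, the entire path satisfies (2).

Let $\hat\omega$ have loss less than $L<\infty$, and be consistent at these two signals. Its variance tends to zero, so its means there tend to $\omega'$ and $\omega''$. By Lemma 1,

$$n\big(\omega''-\omega'+o(1)\big)\le\sqrt L\,\Big(\frac{n(\omega''-\omega')}{H}\operatorname{len}+O(1)\Big).$$

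Dividing by $n$ and using (9) gives $L\ge1+\Phi^2/\ell^2$.

*Upper bound.* We have $|\sum_ku_k\,dw_k|\le\sqrt Q\,|dr|/\rho$, and $Q$ is bounded on $\mathcal A\times P_D$. Hence $h<\infty$. Let $v=\sqrt{1+h^2}$. By (8) and the Cauchy-Schwarz inequality, every climb satisfies

$$|H|\le\int\big(h\,d\ell+|\theta|\big)\le v\operatorname{len}.\tag{10}$$

Fix $r^\circ\in\mathcal A$ and define

$$U_0(r,u)=\inf\{c+v\operatorname{len}(\gamma):\ c\in\mathbb R,\ \gamma\text{ joins }(r^\circ,c\mathbf 1)\text{ to }(r,u)\}.$$

To see that this is finite, append to $\gamma$ a fixed path $\gamma'$ from $(r,u)$ to $(r^\circ,0)$. Then (10) gives $c+v\operatorname{len}(\gamma)\ge-v\operatorname{len}(\gamma')$.

Concatenating paths shows that $U_0$ is $v$-Lipschitz, and translating them shows that $U_0(r,u+c\mathbf 1)=U_0(r,u)+c$. The map $u\mapsto-u$ preserves both $P_D$ and length. Therefore,

$$U(r,u)=\tfrac12\big(U_0(r,u)-U_0(r,-u)\big)$$

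is a $v$-Lipschitz rule, and Lemma 2 completes the proof. ∎

### Proof of Proposition 1

Let $S(z)=\sin(\sqrt3z)/(\sqrt3z)$. Write the harmonic model as $\mu_t=\sum_ka_ke^{i\phi_k+ik(\omega+c/n)t}$ with $a_k\in\mathbb C$.

(a) Put $z_k=k(c-\varepsilon u_k)$. By (11) below,

$$\frac{\|x-\mu\|^2}{2N}\to\frac12\sum_k\big(r_k^2+|a_k|^2-2r_kS(z_k)\operatorname{Re}a_k\big).$$

The convergence is uniform over the pitch range for bounded $a_k$, and locally uniform for the first two derivatives. Minimizing over the $a_k$ gives $a_k=r_kS(z_k)$ and leaves $\sum_kr_k^2S(z_k)^2$ to be maximized. At $\varepsilon=0$, its maximum is unique and nondegenerate. The same then holds for small $\varepsilon$, and the maximizer, being odd in $\varepsilon$, is $c=\varepsilon\bar u+O(\varepsilon^3)$. The pseudo-true parameters converge to these values.

The pitch entry of the MCRLB [4, Prop. 2] is unaffected by reparametrizing the other coordinates. In the coordinates $(c,\operatorname{Re}a,\operatorname{Im}a)$,

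$$n^2\,\mathrm{MCRLB}=\sigma_N^2\,[A^{-1}FA^{-1}]_{11},$$

where $A$ is the Hessian of $\|x-\mu\|^2/2N$, and $F$ is the real Gram matrix of the derivatives of $\mu/\sqrt N$. In the limit, with $S$ and its derivatives evaluated at $z_k$,

$$A_{cc}=-\sum_kk^2r_k^2SS'',\qquad A_{c,\operatorname{Re}a_k}=-kr_kS',\qquad F_{cc}=\sum_kk^2r_k^2S^2.$$

The amplitude blocks of both matrices are the identity, and the remaining entries vanish. Inverting $A$ gives

$$\lim_{N\to\infty}\frac{\mathrm{MCRLB}}{\mathrm{CRLB}}=\frac{\sum_kw_k(S^2+S'^2)}{\big(\sum_kw_k(SS''+S'^2)\big)^2}.$$

From $S=1-z^2/2+3z^4/40+O(z^6)$, we obtain

$$S^2+S'^2=1+O(z^4),\qquad SS''+S'^2=-1+\tfrac{12}5z^2+O(z^4).$$

The limit is therefore $1+\frac{24}5\sum_kw_kz_k^2+O(\varepsilon^4)$, which is the claim.

(b) Fix $\omega$ in the interior of $I$. Take $u_j=n\omega-D_j$, $u_k=n\omega+D_k$, and $(r_j,r_k)=(\cos\tau,\sin\tau)$ for $\tau\in[0,\pi/2]$. By (11) and (12) below, the criterion maximized by the MLE converges uniformly in probability to

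$$J_\tau(c)=\cos^2\tau\,S\big(j(c+D_j)\big)^2+\sin^2\tau\,S\big(k(c-D_k)\big)^2.$$

Suppose that the loss is finite. Then $n^2\operatorname{Var}(\hat\omega)\to0$, so $n\mathbb E(\hat\omega-\omega)$ approaches the compact set of maximizers of $J_\tau$. By Lemma 1, these means are uniformly Lipschitz in $\tau$. The Arzelà-Ascoli theorem yields a continuous selection of maximizers, running from $-D_j$ to $D_k$.

This selection must pass through $c^*=D_k-\pi/(\sqrt3k)>-D_j$. At $c^*$, the second kernel vanishes and the first has modulus less than one. Hence, for every $\tau$,

$$J_\tau(c^*)<\max(\cos^2\tau,\sin^2\tau)\le\max_cJ_\tau(c),$$

which is a contradiction. ∎

### Proof of Theorem 3

The lower bound in (5) is Proposition 2. On $[\min_ku_k,\max_ku_k]$, the arguments of the tangents in (6) lie in $[-\alpha,\alpha]$. The left-hand side has negative derivative in $U$, is nonnegative at the left endpoint, and is nonpositive at the right one. Thus, (6) defines a smooth rule.

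Denote the tangents by $T_k$, and put $T=\sum_kw_kT_k^2$ and $\kappa=2Kd/\alpha$. Implicit differentiation gives

$$\frac{\partial U}{\partial u_k}=\frac{w_k(1+T_k^2)}{1+T},\qquad\frac{\partial U}{\partial r_k}=\frac{2\kappa kr_kT_k}{\rho^2(1+T)}.$$

As $\sum_kw_kT_k^4\le T\tan^2\alpha$ and $4T\le(1+T)^2$,

$$G_U=\frac{4\kappa^2T+\sum_kw_k(1+T_k^2)^2}{(1+T)^2}\le1+\kappa^2+\frac{\tan^2\alpha}4.$$

Lemma 2 now proves (5). If $K\to\infty$ and $Kd\to\infty$, then $M/K\to1$, and the asymptotic formula follows by letting $\alpha\to\pi/2$ slowly. Passing to subsequences, it remains to treat fixed $K$ and $d\to\infty$.

We claim that a path in $\mathcal A$ on which every coordinate vanishes somewhere satisfies

$$\int\frac{|dr|}{\rho}\ge\frac\pi{2M}.$$

To see this, reverse the sign of each coordinate after one of its zeros. The new spherical path has the same Euclidean length, and its endpoints have a nonpositive inner product. The Euclidean length is therefore at least $\pi/2$.

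Select a subarc of the original path that has length $\pi/2$ and contains a zero of $r_K$. At arc distance $\tau$ from this zero, $r_K\le\sin\tau$, so

$$1/\rho\ge f(\tau):=\big((K-1)^2\cos^2\tau+K^2\sin^2\tau\big)^{-1/2}.$$

Suppose that the zero splits the subarc into lengths $\tau_0$ and $\pi/2-\tau_0$. Since $f$ is decreasing, the integral is at least $\int_0^{\tau_0}f+\int_0^{\pi/2-\tau_0}f\ge\int_0^{\pi/2}f=\pi/(2M)$, as claimed.

Now fix $0<a<\pi/(2M)$. There is an $\eta>0$, depending only on $a$ and $K$, such that on any path of length at most $a$, some amplitude stays above $\eta$. Otherwise, replacing each $r_k$ by $(r_k-\eta)_+$ and normalizing would give a path with $\int|dr|/\rho\le a(1+O(\eta))$, contradicting the claim for small $\eta$.

For that partial, $w_k\ge\eta^2/K^2$, so $u_k$ changes by at most $Ka/\eta$. The center $\max_ju_j-d$ is always within $d$ of $u_k$, and thus changes by at most $2d+Ka/\eta$. Repeating any climb many times, and cutting the result into pieces of length $a$, gives

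$$\frac{H}{\operatorname{len}}\le\frac{2d}{a}+\frac K\eta.$$

By (9) and Theorem 1, the same bound holds for $\sqrt\Lambda$. Let $d\to\infty$, and then $a\to\pi/(2M)$. ∎

### Proof of Theorem 4

The lower bound follows from Proposition 2 with the pair $(1,K)$, since $\operatorname{agm}(1,K)\sim\pi K/(2\ln K)$.

For the upper bound, fix $\lambda\in(0,1/2)$ and let $p\in[\lambda,2-\lambda]$. As $G_{U_p}$ is invariant under common shifts of $u$, we may assume that $|u_k|\le d/k$. Let $\langle\cdot\rangle$ denote the average over $k$ with weights $q_k=k^pr_k^2/\sum_jj^pr_j^2$. Differentiating $U_p$ gives

$$G_{U_p}=\langle k^{2-p}\rangle\Big(\langle k^{p-2}\rangle+4\big\langle k^p(u_k-U_p)^2\big\rangle\Big).$$

Using $\langle k^{p-2}\rangle\le1$, $\langle k^{2-p}\rangle\le K^{2-\lambda}$, and the triangle inequality,

$$\sqrt{G_{U_p}}\le(1+2d)K^{1-\lambda/2}+2|U_p|\sqrt{\langle k^{2-p}\rangle\langle k^p\rangle}.$$

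Let $f_-(p)$ be the total weight of the indices $k\le K^\lambda$, and $f_+(p)$ that of the indices $k>K^{1-\lambda}$. Then $|U_p|\le d(f_-+K^{-\lambda})$. Also, $\langle k^m\rangle\le K^m(f_++K^{-\lambda^2})$ for every $m\ge\lambda$. Consequently,

$$\sqrt{G_{U_p}}\le(1+2d)K^{1-\lambda/2}+6dK^{1-\lambda^2}+2dKf_-f_+.$$

Since $dq_k/dp=q_k\sum_jq_j\ln(k/j)$,

$$f_+'(p)=\sum_{k>K^{1-\lambda}}\ \sum_{j\le K^{1-\lambda}}q_kq_j\ln\frac kj\ \ge\ (1-2\lambda)f_-f_+\ln K.$$

As $0\le f_+\le1$, it follows that $\int f_-f_+\,dp\le1/((1-2\lambda)\ln K)$. Finally, $\sqrt{G_U}$ is a norm of the gradient of $U$, so the rule (7) satisfies

$$\sqrt{G_U}\le\frac{Kd}{(1-\lambda)(1-2\lambda)\ln K}+o\Big(\frac K{\ln K}\Big)$$

uniformly in $(r,u)$. Apply Lemma 2, and let $K\to\infty$ and then $\lambda\to0$. ∎

### Two lemmas

Summation by parts gives, uniformly for $\xi$ and $\xi'$ in different bands,

$$\frac1N\sum_t(t/n)^me^{i(\xi-\xi')t}=O(1/N),\qquad m=0,1,2.\tag{11}$$

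Also, $\sum_tt=0$ and $N^{-1}\sum_t(t/n)^2=1-N^{-2}$. Hence, the $2K$ vectors $N^{-1/2}e^{ik\nu_kt}$ and $N^{-1/2}(t/n)e^{ik\nu_kt}$ have Gram matrix $\mathrm{Id}+O(1/N)$.

**Lemma 1.** *Suppose that $\hat\omega$ has loss less than $L$. For all large $N$, the function $g=n\mathbb E\hat\omega$ changes by at most $\sqrt L\operatorname{len}$ along any path of signals that has fixed phases, has $r\in R$, and satisfies (2).*

*Proof.* Along the path,

$$dx_t=\sum_ke^{i\phi_k+ik\nu_kt}\big(dr_k+ikr_k(t/n)\,du_k\big),$$

so $\|dx\|^2=N\rho^2(1+O(1/N))\,ds^2$. The Chapman-Robbins inequality [14], which is the Cauchy-Schwarz inequality applied to the likelihood ratio, states that

$$|g(x')-g(x)|^2\le n^2\operatorname{Var}_x(\hat\omega)\big(e^{2\|x'-x\|^2/\sigma^2}-1\big).$$

For some $L'<L$ and all large $N$, we have $n^2\operatorname{Var}_x(\hat\omega)\le L'\sigma^2/(2N\rho^2)$ at every point of the path. Taking square roots and summing over increasingly fine partitions proves the claim. ∎

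**Lemma 2.** *Let $U$ be a Lipschitz rule, with constant $v$ along all paths whose amplitudes stay within a fixed positive distance of $R$. For small $\eta$, the estimator (4) has loss at most $v^2(1+O(\eta))$. At harmonic signals with $r\in R$, it is consistent and has bias $o(N^{-3/2})$.*

*Proof.* The rule $V(r,u)=(1+\eta)U(r,u/(1+\eta))$ is defined on $P_{(1+\eta)D}$ and has Lipschitz constant $(1+\eta)v$ near $R$. It does not depend on the frequencies of silent partials, since moving these takes zero length. We first obtain a uniform version of the classical periodogram expansion [15].

On $B_k$, put $z=n(\xi-k\nu_k)$ and write

$$e^{-i\phi_k}Y=r_kS_N(z)+E_k(z),\qquad S_N(z)=\frac1N\sum_t\cos(zt/n).$$

The Dirichlet kernel $S_N$ equals $S+O(1/N)$ uniformly on the band, and $S_N'(z)=-(1-N^{-2})z+O(|z|^3)$. By (11), $E_k$ and its first two derivatives are within $O(1/N)$ of those of its noise part $Z_k$, which are Gaussian with variance $O(1/N)$.

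Let $\zeta=N^{-2/5}$. The event

$$|E_k^{(m)}(z)|\le\zeta\quad\text{throughout each band, for }m=0,1,2,\tag{12}$$

fails with probability smaller than any power of $1/N$, uniformly in the signal. This follows from a union bound over a grid of spacing $N^{-2}$ in $z$, together with the event $\max_t|e_t|\le N$, which controls the gaps.

Assume (12), with $N$ large. If $r_k<\eta/2$, then $\hat r_k=0$. Otherwise, the maximizer $\hat z$ satisfies $|S_N(\hat z)|\ge1-2\zeta/r_k$, so it is $o(1)$ and lies in the interior of the band. Stationarity of $|Y|^2$ reads

$$(r_kS_N+\operatorname{Re}E_k)(r_kS_N'+\operatorname{Re}E_k')+\operatorname{Im}E_k\operatorname{Im}E_k'=0.$$

Thus, $r_kS_N'(\hat z)+\operatorname{Re}E_k'(\hat z)=O(\zeta^2)$. This gives first $\hat z=O(\zeta)$, and then

$$\hat u_k=u_k+\frac{\operatorname{Re}Z_k'(0)}{kr_k}+O(\zeta^2),\qquad|Y(\hat\xi_k)|=r_k+\operatorname{Re}Z_k(0)+O(\zeta^2).$$

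The constants here may depend on $\eta$, but not on the signal.

By the Gram matrix estimate, the vector with entries $\operatorname{Re}Z_k(0)$ and $\operatorname{Re}Z_k'(0)$ equals $\sigma_N(\mathrm{Id}+O(1/N))(X,X')$, where $(X,X')$ is standard Gaussian in $\mathbb R^{2K}$. Let $[\cdot]$ denote clipping to $[-2\zeta,2\zeta]$, and define

$$r_k^*=\big(r_k+[\sigma_NX_k]-\eta\big)_+,\qquad u_k^*=\begin{cases}u_k+[\sigma_NX_k']/(kr_k),&r_k\ge\eta/2,\\u_k,&r_k<\eta/2.\end{cases}$$

For large $N$, $u^*\in P_{(1+\eta)D}$, so we may set $W=V(r^*,u^*)$. On (12), the clipping is inactive and $n\hat\omega=W+O(\zeta^2)$. Off this event, both quantities are $O(N)$, since $V(r,u)-\max_ku_k$ is bounded. As $\zeta^2=o(\sigma_N)$, we obtain, uniformly,

$$\mathbb E(n\hat\omega-W)^2=o(\sigma_N^2).\tag{13}$$

For large $N$, $r_k-2\eta\le r_k^*\le r_k$. The length element of $(r^*,u^*)$ therefore satisfies

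$$ds^2\le(1+O(\eta))\,\frac{\sigma_N^2}{\rho^2}\big(|dX|^2+|dX'|^2\big).$$

Thus, $W$ is a Lipschitz function of $(X,X')$ with constant $v\sigma_N(1+O(\eta))/\rho$. By the Gaussian Poincaré inequality [16], the variance of a Lipschitz function of a standard Gaussian vector is at most its squared Lipschitz constant. Together with (13), this proves the bound on the loss.

At a harmonic signal, $W-n\omega$ is odd in $X'$ by Definition 2. Hence $\mathbb EW=n\omega$, and (13) gives the bias bound. Consistency follows, as the variance also tends to zero. ∎
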